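# SYMMETRIC DUAL QUADRATIC PROGRAMS: A PROOF FROM FIRST PRINCIPLES

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The duality theorem for convex quadratic programs goes back to Dorn [4], and Cottle [1] gave it a symmetric form. Cottle's proof draws on three outside results: the duality theorem of linear programming, a form of Farkas' lemma, and the attainment theorem of Frank and Wolfe [6].

The proof given here uses none of them, and it needs no separation theorem, fixed-point theorem, multiplier rule, or pivoting. When both quadratic forms are definite, the primal constraint set is an orthant in suitable coordinates, and the theorem amounts to differentiating at a minimum. A single passage to the limit then covers the semi-definite case.

The programs are:

PRIMAL PROBLEM

$$
\begin{array}{lll}
\text{(1a)} & \text{Minimize} & F(x,y)=\tfrac12x'Cx+\tfrac12y'C^*y+p'x\\
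\text{(1b)} & \text{subject to} & s(x,y):=Ax+C^*y+b\ge0\\
\text{(1c)} & \text{and} & x\ge0;
\end{array}
$$

DUAL PROBLEM

$$
\begin{array}{lll}
\text{(2a)} & \text{Maximize} & G(u,v)=-\tfrac12u'Cu-\tfrac12v'C^*v-b'v\\
\text{(2b)} & \text{subject to} & t(u,v):=Cu-A'v+p\ge0\\
\text{(2c)} & \text{and} & v\ge0.
\end{array}
$$

### Notation and Terminology

All data are real. The matrix $A$ is $m\times n$, while $C$ ($n\times n$) and $C^*$ ($m\times m$) are symmetric and positive semi-definite. Nothing else is assumed. The vectors $x,u,p$ lie in $\mathbb R^n$, and $y,v,b$ lie in $\mathbb R^m$. Primes mark transposes, $|\cdot|$ is the Euclidean norm, and vector inequalities are read componentwise.

Write $\mathcal P$ and $\mathcal D$ for the constraint sets of (1) and (2). The extrema $\inf F$ and $\sup G$ are taken over these sets, and equal $+\infty$ and $-\infty$, respectively, when the set is empty. A problem is *feasible* if its constraint set is nonempty, and *solvable* if its extremum is attained. A *joint solution* is one pair that is optimal for both problems.

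Put

$$
z=\begin{pmatrix}y\\x\end{pmatrix},\qquad
M=\begin{pmatrix}C^*&A\\-A'&C\end{pmatrix},\qquad
q=\begin{pmatrix}b\\p\end{pmatrix},\qquad\text{so that}\quad
Mz+q=\begin{pmatrix}s(x,y)\\t(x,y)\end{pmatrix}.
$$

The pair $(x,y)$ is *complementary* if

$$
z\ge0,\qquad Mz+q\ge0,\qquad z'(Mz+q)=0. \tag{3}
$$

The following statements, which make up Theorems 1–5 of [1], will be proved.

(i) $\sup G\le\inf F$.

(ii) If either problem is solvable, so is the other, and the optimal values agree.

(iii) If exactly one problem is feasible, its extremum is infinite: $\inf F=-\infty$ in the case of (1), and $\sup G=+\infty$ in the case of (2).

(iv) If either problem is solvable, there is a joint solution.

(v) If both problems are feasible, there is a joint solution.

Two background facts are used. The first is the Bolzano–Weierstrass theorem, with its consequence that a continuous function tending to $+\infty$ at infinity has a minimum on each nonempty closed set. The second is that $h'Kh=0$ implies $Kh=0$ when $K$ is symmetric and positive semi-definite. (The form is minimized at $h$, so its gradient vanishes there.)

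### Relation to Earlier Work

The earlier proofs known to me are of three kinds.

1. Dorn [4] and Cottle [1] linearize at an optimum and appeal to linear programming. Short proofs of Farkas' lemma exist, such as Kager's [9], but on this route (ii), (iii) and (v) still require separate arguments afterwards.
2. Pivoting methods, such as those of Lemke [12] and of Klafszky and Terlaky [10], solve (3) constructively. They require tableau algebra and a proof of termination under degeneracy.
3. Analytic existence proofs for complementarity problems solve approximating problems and then examine a normalized limit; see Eaves [5], Gowda and Seidman [7], and Cottle, Pang and Stone [3]. The approximating problems are solved by an existence theorem that rests on fixed points (contractions, in Lions and Stampacchia [13]) or on the Frank–Wolfe and Kuhn–Tucker theorems.

The present proof is closest to the third kind. The perturbation of $M$ by a multiple of the identity and the use of supports in the limit are standard devices from that literature. Reduction of a definite program to a problem on an orthant goes back to Hildreth [8]. Korman, McCann and Seis [11] obtain dual vectors by differentiating a quadratically penalized linear program on an orthant, although their finite-dimensional argument assumes a minimizer and omits the limit.

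The simplification comes from combining these ideas in Cottle's symmetric form. There the perturbed problem is again of type (1), and its minimizer is itself a complementary pair. The auxiliary existence theorem therefore drops out, and (ii)–(v) follow together from one limit. I know of no earlier proof by this route.

## II. Duality

**THEOREM 1:** *$\sup G\le\inf F$. Every complementary pair is a joint solution, and $F=G$ there.*

PROOF: Expanding the right-hand side verifies the identity

$$
F(x,y)-G(u,v)=v's(x,y)+x't(u,v)+\tfrac12(x-u)'C(x-u)+\tfrac12(y-v)'C^*(y-v). \tag{4}
$$

For $(x,y)\in\mathcal P$ and $(u,v)\in\mathcal D$, all four terms on the right are nonnegative. A complementary pair lies in both sets, and with $(u,v)=(x,y)$ all four terms vanish. ∎

The task is thus to find a complementary pair. In the definite case, the primal minimizer is one.

**LEMMA:** *If $C$ and $C^*$ are positive definite, a complementary pair exists.*

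PROOF: Since $C^*$ is invertible, $(x,y)\mapsto(x,s)$, with $s=s(x,y)$, is an invertible affine change of coordinates. It carries $\mathcal P$ onto the orthant $x\ge0$, $s\ge0$. Thus $\mathcal P$ is nonempty and closed, and $F$, which tends to $+\infty$ at infinity, has a minimum on it.

From $C^*dy=ds-A\,dx$ we get

$$
dF=(Cx+p)'dx+y'C^*dy=t(x,y)'dx+y'ds .
$$

So in the new coordinates the partial derivatives of $F$ are the components of $t=t(x,y)$ and $y$. At a minimum over an orthant, each partial derivative is nonnegative, and it is zero if its coordinate is positive. Hence $t\ge0$, $y\ge0$ and $x't=y's=0$ at the minimizer, which gives (3). ∎

**THEOREM 2:** *If there is no complementary pair, there are vectors $\xi\ge0$ and $\eta\ge0$ with*

$$
C\xi=0,\qquad C^*\eta=0,\qquad A\xi\ge0,\qquad A'\eta\le0,\qquad b'\eta+p'\xi<0. \tag{5}
$$

PROOF: For $k=1,2,\dots$, apply the Lemma to $C+I/k$ and $C^*+I/k$. It gives vectors

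$$
z_k\ge0,\qquad w_k=Mz_k+z_k/k+q\ge0,\qquad z_k'w_k=0 .
$$

There are finitely many sets of coordinates, so we may pass to a subsequence in which all the $z_k$ have the same set $S$ of positive coordinates. Then every $z_k$ vanishes off $S$, and every $w_k$ vanishes on $S$.

A limit point of the $z_k$ would satisfy (3), so $|z_k|\to\infty$. Along a further subsequence, $z_k/|z_k|$ tends to a unit vector $d\ge0$, and then $w_k/|z_k|\to Md\ge0$. Being such limits, $d$ vanishes off $S$ and $Md$ vanishes on $S$. Therefore

$$
d'Md=0,\qquad z_k'Md=0,\qquad d'w_k=0. \tag{6}
$$

Write $d=\binom{\eta}{\xi}$. The first equation in (6) reads $\eta'C^*\eta+\xi'C\xi=0$, so $C^*\eta=0$ and $C\xi=0$. It follows that

$$
-M'd=Md=\begin{pmatrix}A\xi\\-A'\eta\end{pmatrix}\ge0 .
$$

The second equation in (6) now gives $d'Mz_k=0$, and the third becomes

$$
q'd=-d'z_k/k .
$$

The right-hand side is negative for large $k$, because $d'z_k/|z_k|\to1$. This proves (5). ∎

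**THEOREM 3 (Duality):** *If $\inf F$ or $\sup G$ is finite, there is a complementary pair. Consequently (ii)–(v) hold.*

PROOF: Suppose there is no complementary pair, and take $\xi,\eta$ as in (5).

If some $(x,y)$ lies in $\mathcal P$, then $0\le\eta's(x,y)\le b'\eta$, so $p'\xi<0$. For $\lambda\ge0$ the pair $(x+\lambda\xi,y)$ lies in $\mathcal P$, and

$$
F(x+\lambda\xi,y)=F(x,y)+\lambda p'\xi\to-\infty\qquad(\lambda\to\infty).
$$

Likewise, if some $(u,v)$ lies in $\mathcal D$, then $0\le\xi't(u,v)\le p'\xi$, so $b'\eta<0$. The pair $(u,v+\lambda\eta)$ lies in $\mathcal D$, and $G(u,v+\lambda\eta)=G(u,v)-\lambda b'\eta\to+\infty$. So neither extremum is finite, which proves the first assertion.

By Theorem 1, a finite extremum therefore yields a joint solution at which $F=G$. A solvable problem has a finite extremum, which gives (ii) and (iv). If only one problem is feasible, there is no joint solution, so its extremum is infinite; this is (iii). If both are feasible, $\inf F$ is finite by (i), which gives (v). ∎

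This completes the proof of (i)–(v). The refinements recorded in [1] follow from the same formulas.

**COROLLARY 1 (Complementary Slackness):** *If $(x_o,y_o)$ is optimal for (1) and $(u_o,v_o)$ is optimal for (2), then $(x_o,v_o)$ is complementary, and hence a joint solution.*

PROOF: By (ii), all four terms on the right of (4) vanish at these pairs. The last two give $Cx_o=Cu_o$ and $C^*y_o=C^*v_o$. Hence $s(x_o,v_o)=s(x_o,y_o)\ge0$ and $t(x_o,v_o)=t(u_o,v_o)\ge0$. The vanishing of the first two terms now gives (3). ∎

In particular, every joint solution is complementary. Also, by (ii), the vector $x_o$ of any primal optimum, or the vector $v_o$ of any dual optimum, can be completed to a joint solution.

**COROLLARY 2:** *Adding the constraint $y\ge0$ to (1), or $u\ge0$ to (2), does not change whether that problem is solvable.*

PROOF: If a complementary pair exists, it solves both the original and the restricted problem. If none exists, neither is solvable, because the rays in the proof of Theorem 3 start at any feasible pair and leave $y$ and $u$ unchanged. ∎

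REMARK: With $C=0$ and $C^*=0$, Theorem 3 is the duality theorem of linear programming. If also $p=0$, Theorem 2 gives Farkas' lemma. Both results are thus consequences of the argument.

## III. Self-Duality

The self-dual programs of [1] are treated there by means of the duality theorem, so they too need no outside result. The basic case, Theorem 6 of [1] (see also [2]), is included with the usual deduction. Consider:

$$
\begin{array}{lll}
\text{(7a)} & \text{Minimize} & \varphi(x)=x'Bx+r'x\\
\text{(7b)} & \text{subject to} & Bx+r\ge0\\
\text{(7c)} & \text{and} & x\ge0,
\end{array}
$$

where the square matrix $B$ need not be symmetric but satisfies $h'Bh\ge0$ for all $h$.

**THEOREM 4:** *If (7) is feasible, it is solvable and its minimum is zero.*

PROOF: Problem (7) is (1) with $A=B$, $b=p=r$, $C=B+B'$ and $C^*=0$. On its constraint set $\varphi(x)=x'(Bx+r)\ge0$, so Theorem 3 gives a complementary pair $(x,v)$. At this pair $s=Bx+r$ and $t=s+B'(x-v)$. Since $x't=v's=0$,

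$$
0\ge-v't=(x-v)'t=x's+(x-v)'B'(x-v)\ge x's=\varphi(x)\ge0 .
$$

Hence $\varphi(x)=0$. ∎
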